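\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\SReg}{\overline{\mathcal{R}}}
\newcommand{\est}{\widetilde{\theta}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On Bootstrap and the Attainable Almost Sure Regret Rates in Linear Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems with quadratic costs are the basic continuous space model of reinforcement learning. The known almost sure guarantees, including those for bootstrap-based policies, give square root regret up to powers of the logarithm, for stabilized systems whose noise has more than four moments. We determine the attainable rates when the noise is only required to have mean zero. Suppose that the noise is i.i.d.\ with a regular density, and that the regret includes the terminal cost-to-go. Then a regular rate between $\sqrt n$ and $n$ is attainable if and only if it bounds the partial sums of the noise. Without the terminal term, the absolute regret has this rate if and only if the noise is also bounded by the $3/4$ power of the rate, which makes $8/3$ the critical moment. The rates are attained by a bootstrap-tuned policy that needs no stabilizing feedback, and whose learning accuracy is also optimal.
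\end{abstract}

\section{Introduction}
Linear quadratic (LQ) systems are the standard setting for studying exploration and exploitation with continuous states and actions. Regret of order $\sqrt n$ after $n$ steps, up to logarithmic factors, is obtained with high probability by optimism \cite{abbasi} and by perturbing the inputs \cite{input,mania}. This order is necessary in the local minimax sense \cite{simchowitz,ziemann}, and it is attained in probability without logarithmic factors \cite{wang}. Structured models that allow smaller regret are classified in \cite{liu}.

Less is known about guarantees that hold along almost every trajectory. Faradonbeh, Tewari, and Michailidis \cite{source} proposed a policy based on the residual bootstrap \cite{efron}. Their Theorem 1 gives regret $O(n^{1/2}\log^2n)$ and squared learning error $O(n^{-1/2}\log^2n)$. For additive randomization, the same authors have $\log n$ in place of $\log^2n$ \cite{adaptive}. Both analyses take the closed loop to be stable, and need noise moments of order above four. Lu and Mo \cite{lumo} obtain almost sure regret $O(n^{1/2}\log^5n)$, measured against the optimal average cost, from a known stabilizing gain and Gaussian noise. Tails heavier than Gaussian, but with all moments finite, are treated in \cite{optimism}, and robust regression is suggested for adaptive control in \cite{huberbandit}. We know of no regret bound for unknown LQ systems with noise of infinite variance, and of no result identifying the moments that are necessary.

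In this paper we characterize the attainable almost sure rates. The answer is that the regret can be made to grow as slowly as the random walk formed by the noise, and no more slowly. No moment beyond the first is assumed, and the tails need not vary regularly. The lower bound holds for every policy, at almost every system, with probability one.

The characterization also gives the bootstrap a natural task. The right exploration variance is the size of the error in the sample mean of the noise, which can be estimated by bootstrapping the residuals. We use the bootstrap in this way, instead of using it to perturb the fitted model as in \cite{source}. Under the noise assumptions of \cite{source}, the resulting policy reduces both factors $\log^2n$ to $(\log\log n)^{1/2}$, and needs no stability hypothesis. The same policy, without retuning, has the optimal exponent for power tails of infinite variance.

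Section \ref{model} formulates the problem, and Section \ref{algos} describes the policy. The results are stated and illustrated in Section \ref{analysis}, and proved in the appendices.

\paragraph*{Notation}
A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or the operator norm. We write $\E[U;\mathcal A]=\E[U\ind_{\mathcal A}]$. The positive constants $c,C$ may change from line to line. Asymptotic statements hold almost surely. The constants in $O(\cdot)$ and the thresholds in ``for large $k$'' may be random. A set of integers, possibly random, has \emph{density one} if it contains $n-o(n)$ of the first $n$ integers. We put $n_k=2^k$, $I_k=\{n_k,\dots,n_{k+1}-1\}$, and $b_{[k]}=b_{n_k}$ for a sequence $b$.

\section{Setting and Problem Formulation}\label{model}
The state $x_t\in\R^p$ starts from a fixed $x_0$ and is driven by the action $u_t\in\R^r$. The dynamics and the cost are
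\begin{equation}
x_{t+1}=A_0x_t+B_0u_t+\xi_{t+1},\qquad c_t(\pi)=x_t'Q_xx_t+u_t'Q_uu_t .
\end{equation}
The positive definite matrices $Q_x,Q_u$ are known, and $\theta_0=[A_0,B_0]$ is not. At time $t$, a policy $\pi$ outputs $u_t$ and an estimate $\est_t$ of $\theta_0$. It may use $x_0,\dots,x_t$, its earlier outputs, and randomness independent of the noise.

\begin{assum}\label{stab}
The parameter $\theta_0$ is stabilizable.
\end{assum}

For stabilizable $\theta=[A,B]$, let $P(\theta)$ be the unique positive definite solution of the Riccati equation
\[
P=Q_x+A'PA-A'PB(Q_u+B'PB)^{-1}B'PA,
\]
and put
\[
M(\theta)=Q_u+B'P(\theta)B,\qquad G(\theta)=-M(\theta)^{-1}B'P(\theta)A,\qquad D(\theta)=A+BG(\theta).
\]
The matrix $D(\theta)$ is stable. We omit the argument when it is the true parameter. The optimal policy $\pi^\star$ applies the gain $G$. Let $y_t$ be its trajectory under the same noise, with $y_0=x_0$. Define
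\begin{equation}
\Reg_n=\sum_{t<n}\big[c_t(\pi)-c_t(\pi^\star)\big],\qquad \SReg_n=\Reg_n+x_n'Px_n-y_n'Py_n .
\end{equation}
The first quantity is the regret of \cite{source}. The second, which we call the \emph{settled regret}, also charges both policies for the state they leave behind. For stabilized systems under the assumptions of \cite{source}, the two differ by $o(\sqrt n)$ \cite{adaptive}. With heavy tails they behave differently, and we treat both.

\begin{assum}\label{noise}
The vectors $\xi_t$ are independent and have mean zero, and one of the following holds.
\begin{itemize}
\item[(H)] They are identically distributed, and their law is not supported on a hyperplane. In this case $\Xi=\|\xi_1\|$.
\item[(V)] Their covariance matrices are bounded below by a positive definite matrix. There is a random variable $\Xi\ge0$ with $\E\Xi^2<\infty$ and $\PP(\|\xi_t\|>z)\le\PP(\Xi>z)$ for all $t,z$.
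\end{itemize}
\end{assum}

Case (H) allows infinite variance. Case (V) contains the noise model of \cite{source}, since a uniform bound on moments of order $\alpha>2$ yields a variable $\Xi$ with all moments of order below $\alpha$.

\begin{defn}
A \emph{rate} is a sequence $b$ such that $b_1=1$, $b_n/\sqrt n$ is nondecreasing, and $b_n/n$ is nonincreasing. Under (H), a rate is an \emph{envelope} if $\|\xi_1+\dots+\xi_n\|=O(b_n)$ almost surely.
\end{defn}

A positive sequence that has the two monotonicity properties for large $n$ is within constant factors of a rate, and we identify it with that rate.

\begin{prob}
Find the rates at which one policy can keep the regret, almost surely, for every stabilizable $\theta_0$. For each such rate, find the best accuracy of $\est_n$.
\end{prob}

\section{Algorithms}\label{algos}
The policy is episodic. In episode $k\ge1$ it applies
\begin{equation}\label{action}
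u_t=G_kx_t+s_k\eta_t,\qquad t\in I_k,
\end{equation}
where $0<s_k\le1$, and the $\eta_t$ are independent and uniform on $\{-1,1\}^r$. Let
\[
\beta_k=n_ks_k^2,\qquad E_k=\sum_{t\in I_k}\|\xi_{t+1}\|^2
\]
be the exploration budget and the noise energy. Informally, a budget $\beta$ buys a squared learning error of order $1/\beta$, and that error costs about $E_k/\beta$. The two costs balance when $\beta$ is about $E_k^{1/2}$, the size of the sum of the noise over the episode. We therefore need an estimator whose error is insensitive to the tails, and an estimate of the size of this sum.

\subsection{Robust Regression and Residual Bootstrap}
Let $\ell(z)=(1+\|z\|^2)^{1/2}$, a smooth form of Huber's loss. At the end of episode $k$, we take the least-norm solutions of two convex problems:
\begin{align}
\widetilde B^{(k)}&\in\arg\min_B\sum_{t\in I_k}\ell(x_{t+1}-s_kB\eta_t),\label{estB}\\
(\widetilde F^{(k)},\widetilde\mu^{(k)})&\in\arg\min_{F,\mu}\sum_{t\in I_k}\frac{\ell\big(s_k(x_{t+1}-Fx_t-\mu)\big)}{\ell(x_t)}.\label{estD}
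\end{align}
The weights in \eqref{estD} limit the influence of large states, as is customary in robust regression \cite{huber}. The intercept absorbs asymmetry of the noise. We set
\begin{equation}\label{esttheta}
\est^{(k)}=\big[\widetilde F^{(k)}-\widetilde B^{(k)}G_k,\ \widetilde B^{(k)}\big],
\end{equation}
and report $\est_n=\est^{(k)}$ for $n\in I_{k+1}$. Algorithm \ref{boot} then draws one replicate of the mean of the noise by the wild bootstrap \cite{wu}.

\begin{algorithm}[h]
\caption{BOOTSTRAP}\label{boot}
\begin{algorithmic}
\State Compute $\est^{(k)}$ by \eqref{estB}--\eqref{esttheta}
\State Compute the residuals $\zeta_{t+1}=x_{t+1}-\est^{(k)}[x_t',u_t']'$ for $t\in I_k$
\State Draw independent standard normal scalars $g_t$ for $t\in I_k$
\State Return $\est^{(k)}$ and $\widehat m_k=n_k^{-1}\sum_{t\in I_k}g_t\zeta_{t+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Policy Design}
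The exploration variance is a discounted running maximum of the norms of the replicates. The user may impose a floor on the budget through a rate $a$. The default is the smallest rate, $a_n=\sqrt n$. We call episode $k$ \emph{regular} if
\[
\|G_k\|\le k,\qquad \sum_{t\in I_k}\|x_t\|\le kn_k,\qquad \|x_{n_{k+1}}\|\le n_k .
\]
Only estimates from regular episodes are used for feedback. After any other episode, the policy keeps its gain if the state is shrinking, and draws a new gain if it is not. Stabilization by search over gains and by random gains goes back to \cite{martensson} and \cite{stabilization}.

\begin{algorithm}[h]
\caption{POLICY DESIGN}\label{policy}
\begin{algorithmic}
\State \textbf{Input:} a rate $a$. Set $u_0=u_1=0$, $G_1=0$, $\widehat\sigma_1=0$
\For{$k=1,2,\dots$}
\State Set $s_k^2=\max\big\{a_{[k]}/n_k,\ \min\{\widehat\sigma_k,2^{-\sqrt k}\}\big\}$, and apply \eqref{action}
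\State Obtain $\est^{(k)},\widehat m_k$ from Algorithm \ref{boot}, and set $\widehat\sigma_{k+1}=\max\{\widehat\sigma_k,\|\widehat m_k\|\}/\sqrt2$
\If{episode $k$ is regular and $\est^{(k)}$ is stabilizable}
\State $G_{k+1}=G(\est^{(k)})$
\ElsIf{$\|x_{n_{k+1}}\|\le\|x_{n_k}\|-1$}
\State $G_{k+1}=G_k$
\Else
\State Draw $G_{k+1}$ with independent standard normal entries
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results and Examples}\label{analysis}
Assumptions \ref{stab} and \ref{noise} are in force from now on. Our first result is that every envelope is attained.

\begin{thm}\label{upper}
Assume (H). Let $b$ be an envelope, and run Algorithm \ref{policy} with $a=b$. Then, almost surely,
\[
|\SReg_n|=O(b_n),\qquad \|\est_n-\theta_0\|^2=O\Big(\frac{\log\log n}{b_n}\Big),
\]
and $|\Reg_n|=O(b_n)$ along a set of density one. The last bound holds along all $n$ if
\begin{equation}\label{jump}
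\sum_n\PP\big(\|\xi_1\|>b_n^{3/4}\big)<\infty .
\end{equation}
\end{thm}

For the converse, we need to exclude laws from which the parameter might be read off exactly, such as discrete ones. We suppose that $\xi_1$ has a positive density $f$ such that, for some $\kappa>0$,
\begin{equation}\label{smooth}
f(z+w)f(z-w)\ge e^{-\kappa\|w\|^2}f(z)^2\qquad\text{for all }z,w\in\R^p .
\end{equation}
This holds whenever $\log f$ has a bounded Hessian, as for Gaussian and Student laws. By the Cauchy--Schwarz inequality, it also holds for the convolution of an arbitrary law with a nondegenerate Gaussian. So it places no limit on how heavy or irregular the tails are.

\begin{thm}\label{lower}
Assume (H) and \eqref{smooth}. Fix a rate $b$ and any policy, which may know $f$ and $b$. For Lebesgue almost every $\theta_0$, the following hold almost surely.
\begin{itemize}
\item[(i)] If $b$ is not an envelope, then $\SReg_n/b_n$ and $\Reg_n/b_n$ are unbounded above on every set of density one.
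\item[(ii)] If \eqref{jump} fails, then $\limsup|\Reg_n|/b_n=\infty$.
\item[(iii)] If $\SReg_n/b_n$ or $\Reg_n/b_n$ is bounded above, then $\limsup b_n\|\est_n-\theta_0\|^2/\log\log n>0$.
\end{itemize}
\end{thm}

Thus each conclusion of Theorem \ref{upper} is sharp. An exceptional set of parameters is unavoidable, because the fixed gain $G(\theta)$ has no regret when $\theta_0=\theta$.

In Theorem \ref{upper} the target rate is an input. The next result shows what the bootstrap achieves when it is told nothing about the noise.

\begin{thm}\label{untuned}
Run Algorithm \ref{policy} with $a_n=\sqrt n$. The following hold almost surely.
\begin{itemize}
\item[(i)] Under (V),
\[
|\SReg_n|=O\big(\sqrt{n\log\log n}\big),\qquad \|\est_n-\theta_0\|^2=O\big(\sqrt{n^{-1}\log\log n}\big).
\]
If $\E\Xi^{8/3}<\infty$, then also $|\Reg_n|=O(\sqrt{n\log\log n})$.
\item[(ii)] Under (H), suppose that $cz^{-\alpha}\le\PP(\Xi>z)\le Cz^{-\alpha}$ for large $z$, where $1<\alpha<2$. Then, for every $\epsilon>0$,
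\[
|\SReg_n|=O\big(n^{1/\alpha}\log^{2/\alpha+\epsilon}n\big),\qquad \|\est_n-\theta_0\|^2=O\big(n^{-1/\alpha}\log^{\epsilon}n\big).
\]
\end{itemize}
\end{thm}

Part (i) improves both rates of \cite[Theorem 1]{source} and of \cite[Theorem 3]{adaptive}, for the same regret and under weaker assumptions. In part (ii), the rate $(n\log n)^{1/\alpha}$ is not an envelope, by Lemma \ref{criterion} below. So, under \eqref{smooth}, knowledge of the noise law can save at most a factor $\log^{1/\alpha+\epsilon}n$.

\subsection{Examples}
Assume (H) and \eqref{smooth}. We combine Theorems \ref{upper} and \ref{lower} with two classical facts. For $1\le\alpha<2$, the rate $n^{1/\alpha}$ is an envelope exactly when $\E\Xi^\alpha<\infty$ (Marcinkiewicz--Zygmund). The rate $\sqrt{n\log\log n}$ is one exactly when $\E\Xi^2<\infty$ (Hartman--Wintner and Strassen \cite{strassen}). This gives the following table.
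\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Almost sure guarantee & Attainable if and only if\\\hline
$\SReg_n=O(n^{1/\alpha})$, $\ 1\le\alpha<2$ & $\E\Xi^\alpha<\infty$\\
$\SReg_n=O(\sqrt{n\log\log n})$ & $\E\Xi^2<\infty$\\
$|\Reg_n|=O(n^{4/(3\alpha)})$, $\ 4/3\le\alpha<8/3$ & $\E\Xi^\alpha<\infty$\\
$|\Reg_n|=O(\sqrt{n\log\log n})$ & $\E\big[\Xi^{8/3}/\log\log(3+\Xi)\big]<\infty$
\end{tabular}
\end{center}
The exponent $3/4$ in \eqref{jump} has a simple informal explanation. A budget $b_n$ leaves a gain error $\delta\approx b_n^{-1/2}$. A shock of size $z$ then has a lasting cost $\delta^2z^2$. For a few steps, however, it moves $\Reg_n$ by $\delta z^2$, and this exceeds $b_n$ when $z>b_n^{3/4}$.

\section{Concluding Remarks}
We identified the attainable almost sure regret rates of LQ learning with the envelopes of the noise random walk, and attained them by a bootstrap-tuned policy. The results are asymptotic. We do not bound the cost of the initial search for a stabilizing gain, which can be large.

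Two questions remain open. When $b$ is an envelope and \eqref{jump} fails, Theorem \ref{lower} excludes a bound on $|\Reg_n|$ along all $n$, but not a one-sided bound on $\Reg_n$. Also, our upper bounds concern Algorithm \ref{policy}. The behavior of the least squares policy of \cite{source} under infinite variance is not settled here.

\appendices
\section{Auxiliary Results}
We start with some consequences of Assumption \ref{noise}. The quantity $\E|w'\xi_t|$ is bounded away from zero over all $t$ and unit vectors $w$. This follows from compactness under (H), and from uniform integrability of the squares under (V). The variables $w'\xi_t$ are centered and uniformly integrable, so $\PP(w'\xi_t\ge\epsilon_0)\ge\epsilon_0$ for some $\epsilon_0>0$. Applying this to $\pm w$ gives
\begin{equation}\label{spread}
\PP(|w'\xi_t-z|\ge\epsilon_0)\ge\epsilon_0\qquad\text{for all }t,\ \|w\|=1,\ z\in\R .
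\end{equation}
The $\|\xi_t\|$ can be coupled below i.i.d.\ copies of $\Xi$. Hence the strong law, together with Hoeffding's inequality and \eqref{spread}, gives for large $n$ and $k$
\begin{equation}\label{lln}
\sum_{t\le n}\|\xi_t\|\le Cn,\qquad E_k\ge cn_k,\qquad\text{and, under (V),}\quad E_k\le Cn_k .
\end{equation}

Lemmas \ref{rates} and \ref{criterion} describe envelopes. Lemmas \ref{regret} and \ref{enlarge} reduce the regret to deviations from the optimal feedback. Lemma \ref{estimation} analyzes the estimator, and Lemma \ref{riccati} concerns the Riccati equation. Estimates like those of the first lemma are classical \cite{feller,einmahl}.

\begin{lem}\label{rates}
Let $b$ be a rate, and let $U\ge0$ satisfy $\sum_n\PP(U>b_n)<\infty$.
\begin{itemize}
\item[(a)] For $\lambda\ge1$, both $\sum_n\PP(\lambda U>b_n)$ and $\sum_kn_k\PP(\lambda U>b_{[k]})$ are at most $C\lambda^2$.
\item[(b)] $\E[U;U>b_n]=o(b_n/n)$.
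\item[(c)] If $b_n^\gamma/n^{3/2}$ is nondecreasing, then $\sum_kn_k\E[(U/b_{[k]})^\gamma\wedge1]<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Let $N(z)=\min\{n:b_n\ge z\}$, so that $\E N(U)<\infty$. Part (a) follows from $N(\lambda z)\le\lceil\lambda^2N(z)\rceil$ and $\sum_kn_k\ind\{b_{[k]}<z\}\le2N(z)$. If $U>b_n$, then $U\le b_{N(U)}\le N(U)b_n/n$, so (b) follows by dominated convergence. If $n_k\ge N(U)$, then $n_k(U/b_{[k]})^\gamma\le N(U)^{3/2}n_k^{-1/2}$. So the sum in (c) is at most $C\,\E N(U)$.
\end{proof}

We use the following form of \cite[Theorem 3]{einmahl}. Let $S_n$ be the partial sums of i.i.d.\ real variables $X_i$ of mean zero, and let $H(z)=\E[X_1^2;|X_1|\le z]$. Let $b$ be a rate with $b_n/\sqrt n\to\infty$ and $\sum_n\PP(|X_1|\ge b_n)<\infty$. Then $\limsup|S_n|/b_n$ is almost surely constant, and it is finite if and only if
\begin{equation}\label{EL}
\sum_n\frac1n\exp\Big(-\frac{c\,b_n^2}{nH(b_n)}\Big)<\infty\qquad\text{for some }c>0 .
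\end{equation}

\begin{lem}\label{criterion}
Under (H), a rate $b$ is an envelope if and only if
\begin{equation}\label{series}
\sum_k\E\exp\big(-c\,b_{[k]}^2/E_k\big)<\infty\qquad\text{for some }c>0,
\end{equation}
and in that case $\sum_n\PP(\Xi>b_n)<\infty$. Under (V), \eqref{series} holds for $b_n=\sqrt{n\log\log n}$.
\end{lem}
\begin{proof}
Assume (H). Each of the two properties holds for the vector noise exactly when it holds for every coordinate. So we may take $p=1$.

Each property implies $\sum_n\PP(\Xi>b_n)<\infty$. For an envelope we have $\xi_n=O(b_n)$, and we apply the zero--one law, the Borel--Cantelli lemma, and Lemma \ref{rates}(a). For \eqref{series}, note that its $k$th term is at least $e^{-c}\,\PP(\max_{t\in I_k}|\xi_{t+1}|>b_{[k]})$. We may therefore assume this summability.

Let $\mathsf e$ be an independent standard exponential variable. The $k$th term of \eqref{series} equals $\PP(\mathsf eE_k>cb_{[k]}^2)$. Truncation at $b_{[k]}$ and Chebyshev's inequality give
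\[
\PP\big(\mathsf e\,|E_k-n_kH(b_{[k]})|>b_{[k]}^2\big)\le2n_k\E\big[(\Xi/b_{[k]})^4\wedge1\big],
\]
which is summable by Lemma \ref{rates}(c). So $E_k$ can be replaced by $n_kH(b_{[k]})$ in \eqref{series}. By dyadic grouping, the resulting condition is \eqref{EL}. The cited theorem finishes the proof when $b_n/\sqrt n\to\infty$. Otherwise $b_n=O(\sqrt n)$ and $0<\E\Xi^2<\infty$. Then \eqref{EL} fails, and $b$ is not an envelope by the law of the iterated logarithm.

Under (V), apply the result to i.i.d.\ copies of $\Xi$ with random signs. For these, $\sqrt{n\log\log n}$ is an envelope, and their energy dominates $E_k$ stochastically.
\end{proof}

By the Borel--Cantelli lemma, \eqref{series} has the following consequence for random variables $U_k$:
\begin{equation}\label{product}
\PP(U_k^2>z\mid E_k)\le Ce^{-z/2}\ \text{ for all }k,z\qquad\Longrightarrow\qquad U_k^2E_k=O(b_{[k]}^2).
\end{equation}

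Next, for an arbitrary policy, let
\[
v_t=u_t-Gx_t,\qquad V_n=\sum_{t<n}\|v_t\|^2,\qquad e_t=x_t-y_t .
\]
Then $e_0=0$ and $e_{t+1}=De_t+B_0v_t$. So $e_t$ is determined before $\xi_t$ is drawn, and for some $\rho<1$,
\begin{equation}\label{ebound}
\|e_n\|^2\le C\sum_{t<n}\rho^{n-t}\|v_t\|^2,\qquad \sum_{t\le n}\|e_t\|^2\le CV_n .
\end{equation}
The Riccati equation gives $c_t(\pi)+(x_{t+1}-\xi_{t+1})'P(x_{t+1}-\xi_{t+1})=x_t'Px_t+v_t'Mv_t$. Subtracting the same identity for $\pi^\star$ and summing, we obtain
\begin{equation}\label{identity}
\SReg_n=\sum_{t<n}v_t'Mv_t+2\sum_{t=1}^n\xi_t'Pe_t,\qquad \SReg_n-\Reg_n=2y_n'Pe_n+e_n'Pe_n .
\end{equation}
The next lemma extends to infinite variance a martingale estimate of \cite{laiwei} and the regret specification of \cite{adaptive}.

\begin{lem}\label{regret}
Let $b$ be a rate with
\begin{equation}\label{weak}
\sum_n\PP\big(\Xi>\sqrt{nb_n}\big)<\infty .
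\end{equation}
For every policy, the following hold almost surely.
\begin{itemize}
\item[(a)] For a fixed matrix $\Gamma$, we have $\sum_{t=1}^n\xi_t'\Gamma e_t=o(b_n+V_n)$.
\item[(b)] If $V_n=O(b_n)$, then $|\SReg_n|=O(b_n)$, and $|\Reg_n|=O(b_n)$ along a set of density one.
\item[(c)] If $\SReg_n/b_n$ or $\Reg_n/b_n$ is bounded above on a set of density one, then $V_n=O(b_n)$.
\end{itemize}
\end{lem}
Condition \eqref{weak} holds for every envelope under (H), and for every rate under (V).
\begin{proof}
Let $\tau_n=\sqrt{nb_n}$, which is a rate. Put $d_t=\Gamma e_t$ and $N_t=b_t+\sum_{j\le t}\|d_j\|^2$. For large $t$ we have $\xi_t=\xi_t^\circ+\mu_t$, where $\mu_t=\E[\xi_t;\|\xi_t\|\le\tau_t]$ and $\xi_t^\circ=\xi_t\ind\{\|\xi_t\|\le\tau_t\}-\mu_t$.

Lemma \ref{rates}(b) gives $\|\mu_t\|^2=o(b_t/t)$, and $\sum_{t\le n}b_t/t\le2b_n$. So $\sum_{t\le n}\mu_t'd_t=o(N_n)$ by the Cauchy--Schwarz inequality. Further,
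\[
\sum_{t\in I_k}\frac{\|d_t\|^2}{N_t^2}\le\int_0^\infty\frac{dz}{(b_{[k]}+z)^2}=\frac1{b_{[k]}} .
\]
Hence the conditional variances of the martingale $\sum_td_t'\xi_t^\circ/N_t$ sum to at most
\[
\sum_k\frac{\E[\Xi^2\wedge\tau_{[k+1]}^2]}{b_{[k]}}\le4\sum_kn_k\E\big[(\Xi/\tau_{[k]})^2\wedge1\big],
\]
which is finite by Lemma \ref{rates}(c). The martingale converges, and Kronecker's lemma with \eqref{ebound} gives (a).

By \eqref{identity}, it follows that
\begin{equation}\label{equiv}
\SReg_m=\sum_{t<m}v_t'Mv_t+o(b_m+V_m).
\end{equation}
A set of density one meets $[n,2n]$ for all large $n$, the sequence $V_n$ is monotone, and $b_{2n}\le2b_n$. So \eqref{equiv} proves (b) and (c) for $\SReg_n$.

We turn to $\Reg_n$. In both (b) and (c), $V_n$ grows at most polynomially. For (c), this holds because $cV_m\le\sum_{t<m}c_t(\pi)$, while $\sum_{t<m}c_t(\pi^\star)=O(m^2)$ by \eqref{lln}. Therefore \eqref{ebound} and \eqref{lln} give
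\[
\sum_{m\le n}\frac{\|e_m\|^2}{1+V_m}\le C\sum_{t<n}\frac{\|v_t\|^2}{1+V_{t+1}}=O(\log n),\qquad \sum_{m\le n}\|y_m\|=O(n).
\]
So $\|e_m\|^2\le m^{-1/2}(1+V_m)$ and $\|y_m\|\le m^{1/8}$ on a set of density one. On that set, \eqref{identity} shows that $\Reg_m$ also satisfies \eqref{equiv}. Two sets of density one intersect in such a set, and we conclude as before.
\end{proof}

\begin{lem}\label{enlarge}
Under (H), if the rate $b$ is not an envelope, then some rate $\bar b\ge b$ satisfies \eqref{weak} and is not an envelope.
\end{lem}
\begin{proof}
If $\sum_n\PP(\Xi>b_n)<\infty$, take $\bar b=b$. Otherwise let $\chi(z)=\E[\Xi;\Xi>z]$ and $\bar b_1=1$, and define
\[
\frac{\bar b_{n+1}}{\bar b_n}=\begin{cases}b_{n+1}/b_n&\text{if }\chi(\bar b_n)\le\bar b_n/n,\\ (n+1)/n&\text{otherwise.}\end{cases}
\]
Then $\bar b$ is a rate and $\bar b\ge b$. By induction, $\chi(\bar b_n)\le C\bar b_n/n$ with $C=\max\{2,\E\Xi\}$.

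The series $\sum_n\PP(\Xi>\bar b_n)$ diverges. If the second case occurs finitely often, this follows from $\bar b_n=O(b_n)$ and Lemma \ref{rates}(a). If it occurs infinitely often, this follows from Lemma \ref{rates}(b). So $\bar b$ is not an envelope.

Finally, $(n\bar b_n)^{1/2}<z$ implies $\bar b_n<z$, and hence $\chi(z-)\le C\bar b_n/n\le Cz^2/n^2$. The number of such $n$ is therefore at most $Cz\,\chi(z-)^{-1/2}$. So the series \eqref{weak} for $\bar b$ is at most
\[
C\,\E\big[\Xi\,\chi(\Xi-)^{-1/2}\big]\le C\int_0^{\E\Xi}z^{-1/2}dz<\infty .\qedhere
\]
\end{proof}

In the analysis of Algorithm \ref{policy}, we set $\iota=0$ when working under (H). When working under (V), we set $\iota=1$ and take $a_n=\sqrt n$. The next lemma does not require $G_k$ to be stabilizing.

\begin{lem}\label{estimation}
There are variables $Z_k\ge1$, determined by the end of episode $k$, with $\PP(Z_k^2>z)\le Ce^{-z/2}$, such that the following holds almost surely for large $k$. If $\sum_{t=n_k}^{n_{k+1}}\|x_t\|\le Ln_k$ for an integer $1\le L\le k+1$, then
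\[
\|\est^{(k)}-\theta_0\|\le CL^6(1+\|G_k\|)\big(Z_k\beta_k^{-1/2}+\iota s_k\big).
\]
Moreover, $Z_k^2=O(\log k)$, and the last factor tends to zero faster than every power of $k$.
\end{lem}
\begin{proof}
Write $n=n_k$, $s=s_k$, $F_k=A_0+B_0G_k$, and $\psi=\nabla\ell$. We have $\|\psi(z)\|\le1$, $\|\psi(z)-z\|\le\|z\|^2$, and $\nabla^2\ell(z)\succeq\ell(z)^{-3}I$. We use an elementary fact, which follows by differentiating along rays. Suppose that a convex function has Hessian at least $\lambda I$ on the unit ball around a point, and gradient of norm $g<\lambda$ at that point. Then all its minimizers are within distance $g/\lambda$ of the point.

\emph{Gradients.} Divide the objective \eqref{estB} by $n$, and regard it as a function of $sB$. Its gradient at $sB_0$ is
\[
-\frac1n\sum_{t\in I_k}\psi(F_kx_t+\xi_{t+1})\eta_t' .
\]
Reveal the pairs $(\eta_t,\xi_{t+1})$ one at a time. The summands are martingale differences, because $\eta_t$ is centered and independent of $\xi_{t+1}$ and the past.

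Divide the objective \eqref{estD} by $ns^2$. Let $\bar\xi_t=\xi_{t+1}+sB_0\eta_t$ and $\bar x_t=[x_t',1]'$. The gradient at $(F_k,\mu)$ is
\[
-\frac1{ns}\sum_{t\in I_k}\psi\big(s(\bar\xi_t-\mu)\big)\frac{\bar x_t'}{\|\bar x_t\|}.
\]
In choosing $\mu$, we condition on the start of the episode, which fixes $s$. Under (H), let $\mu$ minimize $\E\ell(s(\bar\xi_t-\mu))$. It does not depend on $t$, the summands are martingale differences, and comparison with $\mu=0$ gives $s\|\mu\|\le1+2\E\|\bar\xi_t\|\le C$. Under (V), let $\mu=0$. The conditional means of the summands then have norm at most $s^2\E\|\bar\xi_t\|^2\le Cs^2$.

After centering, the entries of the two sums are finitely many martingales with increments bounded by $2$. Divide their final absolute values by $2\sqrt n$, and let $Z_k$ be the maximum of these numbers and $1$. Azuma's inequality gives the tail bound, and hence $Z_k^2=O(\log k)$. The two gradients have norms at most $CZ_k/\sqrt n$ and $C(Z_k\beta_k^{-1/2}+\iota s)$. Both decay faster than every power of $k$, since $\beta_k\ge\sqrt n$, and $\iota s^2\le2^{-\sqrt k}$ for large $k$.

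\emph{Hessian of \eqref{estB}.} By Hoeffding's inequality, $n^{-1}\sum_{t\in I_k}\eta_t\eta_t'\succeq\frac34I$ for large $k$. At most $n/(4r)$ indices have $\|x_{t+1}\|>4rL$, and removing them leaves at least $\frac12I$. At the other indices, the argument of $\ell$ has norm at most $CL$ throughout the unit ball around $sB_0$. So the Hessian is at least $cL^{-3}I$ there, and
\[
\|\widetilde B^{(k)}-B_0\|\le CL^3Z_k\beta_k^{-1/2}.
\]

\emph{Hessian of \eqref{estD}.} Fix a large constant $J$ with $\PP(\Xi>J)\le\epsilon_0/2$. Call $t\in I_k$ good if
\[
\|x_t-\xi_t\|\le JL,\qquad \|\xi_t\|\le J,\qquad \|\xi_{t+1}\|\le J,
\]
and let $\Psi_t=\ind\{t\text{ good}\}\,\bar x_t\bar x_t'$. By the hypothesis and \eqref{lln}, the first condition holds for at least half of the indices if $J$ is large enough.

Condition on everything up to $u_{t-1}$, which determines $x_t-\xi_t$, and suppose that the first condition holds. By \eqref{spread}, the conditional mean of $\ind\{t\text{ good}\}(w'x_t+z)^2$ is at least $\epsilon_0^3\|w\|^2/4$. It is also at least $z^2/16$ when $|z|\ge4JL\|w\|$. So the conditional mean of $\Psi_t$ is at least $cL^{-2}I$.

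Apply Azuma's inequality separately to even and odd $t$, with a union bound over $L\le k+1$. For large $k$, the sum $\sum_t\Psi_t$ differs from the sum of its conditional means by at most $CL^2k\sqrt n$. Hence $n^{-1}\sum_t\Psi_t\succeq cL^{-2}I$. At good indices, both values of $\ell$ in \eqref{estD} are at most $CL$ throughout the unit ball around $(F_k,\mu)$. So the Hessian is at least $cL^{-6}I$ there, and
\[
\|\widetilde F^{(k)}-F_k\|\le CL^6\big(Z_k\beta_k^{-1/2}+\iota s\big).
\]
The claim now follows from \eqref{esttheta}.
\end{proof}

The perturbations in the next lemma leave the optimal closed loop unchanged. Their role was recognized in \cite{polderman}, and the derivative formula is from \cite{simchowitz}.

\begin{lem}\label{riccati}
The map $G$ is real analytic on the open set of stabilizable parameters. For $\Delta\in\R^{p\times r}$,
\[
\frac{d}{dh}G\big(\theta+h\Delta[-G(\theta),I_r]\big)\Big|_{h=0}=-M(\theta)^{-1}\Delta'P(\theta)D(\theta).
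\]
For fixed $w\ne0$, almost every $\theta$ is stabilizable, has invertible $D(\theta)$, and satisfies $G(\theta)w\ne0$.
\end{lem}
\begin{proof}
The linearization of the Riccati equation in $P$ is the invertible map $X\mapsto X-D'XD$. So analyticity follows from the implicit function theorem. Now differentiate
\[
P=Q_x+G'Q_uG+D'PD,\qquad Q_uG+B'PD=0,
\]
using $\dot A+\dot BG=0$. The first equation gives $\dot P=D'\dot PD$, so $\dot P=0$. The second then gives $M\dot G=-\Delta'PD$.

Almost every pair is controllable with invertible $A$, and $A=(I+BQ_u^{-1}B'P)D$. The stabilizable set is connected, because one can shrink $A$ to zero within it. So the analytic function $G(\theta)w$ vanishes on a null set unless it vanishes identically. It is nonzero when $A=I/2$ and $B=[w,0,\dots,0]$.
\end{proof}

\section{Proof of Theorems \ref{upper} and \ref{untuned}}
\emph{Step 1: stabilization.} Choose a bounded neighborhood $\mathcal N$ of $G$ and $\rho<1$ such that $\|(A_0+B_0K)^j\|\le C\rho^j$ for all $K\in\mathcal N$ and $j\ge0$. The sums $\sum_{t\le n_k}\rho^{n_k-t}\|\xi_t\|$ have bounded means, so they are at most $k^2$ for large $k$. With \eqref{lln}, this shows that if $k$ is large and $G_k\in\mathcal N$, then
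\begin{equation}\label{state}
\|x_{n_{k+1}}\|\le C\big(\rho^{n_k}\|x_{n_k}\|+k^2\big),\qquad \sum_{t\in I_k}\|x_t\|\le C\big(\|x_{n_k}\|+n_k\big).
\end{equation}
Such an episode is regular if $\|x_{n_k}\|\le n_k$. Otherwise it has $\|x_{n_{k+1}}\|\le\|x_{n_k}\|-1$.

Suppose that only finitely many episodes are regular. No gain can be kept forever, since a norm cannot decrease by one indefinitely. So infinitely many gains are drawn, and almost surely infinitely many of them lie in $\mathcal N$. By the previous paragraph, a late one would be kept forever, which is a contradiction.

So there are arbitrarily late regular episodes. After a sufficiently late one, Lemma \ref{estimation} with $L=k+1$ shows that $\est^{(k)}$ is stabilizable and $G_{k+1}\in\mathcal N$. Also $\|x_{n_{k+1}}\|\le n_{k+1}$, so the next episode is regular too. By induction, all late episodes are regular and have $G_k\in\mathcal N$.

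By \eqref{state}, Lemma \ref{estimation} now applies with a constant $L$. Put $\delta_k=\|G_k-G\|$. For large $k$, we have $\|x_{n_k}\|+\|y_{n_k}\|\le Ck^2$ and
\begin{align}
\delta_{k+1}\le C\|\est^{(k)}-\theta_0\|&\le C\big(Z_k\beta_k^{-1/2}+\iota s_k\big),\label{error}\\
\sum_{t\in I_k}\big(\|x_t\|^2+\|u_t\|^2\big)&\le C(k^4+n_k+E_k)\le CE_k.\label{energy}
\end{align}

\emph{Step 2: the bootstrap.} By \eqref{error} and \eqref{energy}, $\sum_{t\in I_k}\|\zeta_{t+1}-\xi_{t+1}\|^2=o(E_k)$. Given the data, $n_k\widehat m_k$ is a centered Gaussian vector with covariance $\sum_{t\in I_k}\zeta_{t+1}\zeta_{t+1}'$. Express it in an eigenbasis, with the largest eigenvalue first. This gives vectors $\gamma_k\sim N(0,I_p)$, each independent of the data and draws that precede it, such that for large $k$,
\begin{equation}\label{replicate}
\gamma_{k,1}^2E_k/(2p)\le\|n_k\widehat m_k\|^2\le2\|\gamma_k\|^2E_k .
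\end{equation}
The recursion for $\widehat\sigma_k$ gives
\begin{equation}\label{running}
n_k\widehat\sigma_k=\max_{j<k}\sqrt{n_k/n_j}\,\|n_j\widehat m_j\| .
\end{equation}

Let $b\ge a$ be any rate satisfying \eqref{series}. Then \eqref{product} and \eqref{replicate} yield $\|n_j\widehat m_j\|=O(b_{[j]})$. Since $b_n/\sqrt n$ is nondecreasing, \eqref{running} gives $\beta_k=O(b_{[k]})$. Further, $Z_{k-1}$ is independent of $E_k$, so $Z_{k-1}^2E_k=O(b_{[k]}^2)$ by \eqref{product}. Under (V), we also have $s_{k-1}^2E_k=O(\beta_{k-1})$. Since $v_t=(G_k-G)x_t+s_k\eta_t$, it follows from \eqref{error} and \eqref{energy} that
\begin{equation}\label{master}
V_{n_{k+1}}-V_{n_k}\le C\big(\beta_k+\delta_k^2E_k\big)=O\big(b_{[k]}^2/\beta_{k-1}\big).
\end{equation}

\emph{Step 3: the rates.} In Theorem \ref{upper}, Lemma \ref{criterion} gives \eqref{series}, and the floor gives $\beta_{k-1}\ge b_{[k]}/2$. The $b_{[k]}$ grow geometrically, so \eqref{master} yields $V_n=O(b_n)$. Lemma \ref{regret}(b) and \eqref{error} prove all the claims except the one under \eqref{jump}.

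In Theorem \ref{untuned}(i), take $b_n=\sqrt{n\log\log n}$. The probability that $|\gamma_{j,1}|\le\sqrt{\log k}$ for all $k/2\le j<k$ is at most $\exp(-c\sqrt{k/\log k})$, which is summable. So \eqref{lln}, \eqref{replicate}, and \eqref{running} give $n_k\widehat\sigma_k\ge c\sqrt{n_k\log k}$ for large $k$. The cap $n_k2^{-\sqrt k}$ exceeds this bound, so $\beta_k\ge cb_{[k]}$, and again $V_n=O(b_n)$. Both $Z_k^2/\beta_k$ and $s_k^2$ are $O(\sqrt{n_k^{-1}\log k})$, which gives the learning rate.

In Theorem \ref{untuned}(ii), take $b_n=n^{1/\alpha}\log^{1/\alpha+\epsilon}n$. Then $\sum_n\PP(\Xi\ge b_n)<\infty$, and every coordinate has $nH(b_n)/b_n^2=O(1/\log n)$. So $b$ is an envelope by \eqref{EL}. The lower bound on the tail gives
\[
\PP\big(E_j^{1/2}<n_j^{1/\alpha}j^{-\epsilon}\big)\le\exp(-cj^{\alpha\epsilon}).
\]
The probability that $|\gamma_{j,1}|<k^{-\epsilon}$ for each of the last $\lceil2/\epsilon\rceil$ indices $j<k$ is at most $k^{-2}$. Hence $\beta_k\ge cn_k^{1/\alpha}k^{-2\epsilon}$ for large $k$. The cap does not interfere, because $\alpha>1$. Now \eqref{master} gives $V_n=O(n^{1/\alpha}\log^{2/\alpha+4\epsilon}n)$. Apply Lemma \ref{regret}(b) with this larger envelope, use \eqref{error}, and rename $\epsilon$.

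\emph{Step 4: the terminal term.} Let $Y_k=k^2+\max_{t\in I_k}\|\xi_{t+1}\|$. For large $k$ and $n_k\le n\le n_{k+1}$, Step 1 gives $\|x_n\|+\|y_n\|\le CY_k$. The recursion for $e_t$ then gives $\|e_n\|\le C(k^2+\delta_kY_k)$. By \eqref{ebound} and \eqref{identity},
\begin{equation}\label{terminal}
|\SReg_n-\Reg_n|\le C\big(V_n+k^2Y_k+\delta_kY_k^2\big).
\end{equation}

Assume \eqref{jump} in Theorem \ref{upper}. The $Z_k$ are stochastically dominated by one variable $Z\ge1$ with all moments finite, which we take independent of $\Xi$. Lemma \ref{rates}(a), with $U=\Xi^{4/3}$ and $\lambda=Z^{2/3}$, gives
\[
\sum_k\PP\Big(Z_{k-1}\max_{t\in I_k}\|\xi_{t+1}\|^2>b_{[k]}^{3/2}\Big)\le\sum_kn_k\PP\big(Z^{2/3}\Xi^{4/3}>b_{[k]}\big)\le C\,\E Z^{4/3}<\infty .
\]
So $Z_{k-1}Y_k^2=O(b_{[k]}^{3/2})$, and by \eqref{error} the right side of \eqref{terminal} is $O(b_n)$.

In Theorem \ref{untuned}(i), the condition $\E\Xi^{8/3}<\infty$ gives $Y_k^2=O(n_k^{3/4})$. Also $\delta_k=O((n_k^{-1}\log k)^{1/4})$. So the right side of \eqref{terminal} is $O(\sqrt{n\log\log n})$. This completes both proofs.\qed

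\section{Proof of Theorem \ref{lower}}
We argue by contradiction. If a policy performs too well on a set of positive measure, then shifting the parameter produces disjoint sets whose total measure is too large.

Let $\omega$ be the path of states, actions, and estimates. Write $V_n(\theta)=\sum_{t<n}\|u_t-G(\theta)x_t\|^2$ and $X_n=\sum_{t<n}\|x_t\|^2$. Let $\Theta\subset\Theta^+$ be concentric closed balls of different radii, consisting of stabilizable parameters with invertible $D(\theta)$. By Lemma \ref{riccati}, countably many such $\Theta$ cover almost all parameters. Define the finite measure
\[
\nu(d\theta,d\omega)=\ind_{\Theta^+}(\theta)\,d\theta\;\PP_\theta(d\omega).
\]
Let $\Delta_1,\dots,\Delta_{pr}$ be the standard basis of $\R^{p\times r}$, and put
\[
T_{i,h}\theta=\theta+h\Delta_i[-G(\theta),I_r].
\]
Choose $h_0>0$ so that, for $|h|\le h_0$, each $T_{i,h}$ maps $\Theta$ injectively into $\Theta^+$ with Jacobian at least $1/2$. We will decrease $h_0$ when needed.

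\begin{lem}\label{transport}
Let $0<h\le h_0$. Let $\mathcal A,\mathcal B$ be measurable sets of pairs $(\theta,\omega)$ that depend on $\omega$ only through times $t<n$. Suppose that every $(\theta,\omega)\in\mathcal A$ has $\theta\in\Theta$ and $V_n(\theta)\le Lb_n$, and has an index $i$ for which both $(T_{i,h}\theta,\omega)$ and $(T_{i,-h}\theta,\omega)$ lie in $\mathcal B$. Then
\[
\nu(\mathcal B)\ge(4pr)^{-1}\exp(-\kappa Lh^2b_n/2)\,\nu(\mathcal A).
\]
\end{lem}
\begin{proof}
The path before time $n$ has density $\mathcal L(\theta)=\prod_{t\le n-2}f(x_{t+1}-Ax_t-Bu_t)$ with respect to a measure that does not depend on $\theta$. Replacing $\theta$ by $T_{i,\pm h}\theta$ shifts the $t$th argument by $\mp h\Delta_i(u_t-G(\theta)x_t)$. So \eqref{smooth} gives
\[
\mathcal L(T_{i,h}\theta)\,\mathcal L(T_{i,-h}\theta)\ge e^{-\kappa h^2V_n(\theta)}\mathcal L(\theta)^2 .
\]
Hence, for every $\omega$ and $\theta\in\Theta$,
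\[
e^{-\kappa Lh^2b_n/2}\,\ind_{\mathcal A}(\theta,\omega)\mathcal L(\theta)\le\sum_{i,\pm}\ind_{\mathcal B}(T_{i,\pm h}\theta,\omega)\,\mathcal L(T_{i,\pm h}\theta).
\]
Integrate, and change variables in each of the $2pr$ terms.
\end{proof}

\emph{Part (i).} By Lemma \ref{enlarge}, we may assume \eqref{weak}. Suppose that the claim fails. By Lemma \ref{regret}(c), there are $\Theta$ and $L$ such that
\[
\Omega=\{\theta\in\Theta,\ V_m(\theta)\le Lb_m\text{ for all }m\ge1\}
\]
has $\nu(\Omega)>0$. Let $\Omega_n$ impose these conditions only for $m\le n$. We will show that $b$ is an envelope.

Since $P(\theta)D(\theta)$ is invertible, we have $\sum_i\|M(\theta)^{-1}\Delta_i'P(\theta)D(\theta)x\|^2\ge c\|x\|^2$ on $\Theta$. So Lemma \ref{riccati} gives constants $0<c_1\le C_1$ with two properties, for $\theta\in\Theta$ and $0<h\le h_0$. First, $\|G(T_{i,\pm h}\theta)-G(\theta)\|\le C_1h$ for all $i$. Second, for every path and every $n$, some $i$ satisfies, for both signs,
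\[
\sum_{t<n}\big\|\big(G(T_{i,\pm h}\theta)-G(\theta)\big)x_t\big\|^2\ge c_1^2h^2X_n .
\]

Put $J=16L/c_1^2$ and $\lambda=c_1/(4C_1)$. For $j\ge0$, let
\[
h_j=h_0\lambda^j,\qquad \tau_j=\inf\{n\ge1:h_j^2X_n\ge Jb_n\}.
\]
These times do not depend on $\theta$, and they are nondecreasing in $j$. At $n=\tau_j$ we have $\sqrt{Lb_n}\le\frac14c_1h_j\sqrt{X_n}$. Let $\mathcal B_{j,n}$ be the set on which $\tau_j=n$ and
\[
\sqrt{V_n(\theta)}\ge\tfrac34c_1h_j\sqrt{X_n},\qquad \sqrt{V_m(\theta)}\le\sqrt{Lb_m}+C_1h_j\sqrt{X_m}\quad\text{for all }m\le n .
\]
By the triangle inequality, Lemma \ref{transport} applies to $\Omega_n\cap\{\tau_j=n\}$ and $\mathcal B_{j,n}$, with $h=h_j$.

The sets $\mathcal B_{j,n}$ are pairwise disjoint. This is clear for a fixed $j$. A common point of $\mathcal B_{j,n}$ and $\mathcal B_{l,m}$ with $l>j$ would have $m\ge n$. Then $\sqrt{V_n(\theta)}\le(c_1/4+C_1\lambda)h_j\sqrt{X_n}=\frac12c_1h_j\sqrt{X_n}$, which is impossible since $X_n>0$.

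Put $q_j=\kappa Lh_j^2/2$. Summing the bounds of Lemma \ref{transport} over $j$ and $n$ gives
\[
\int_\Omega\ \sum_{j:\tau_j<\infty}\exp(-q_jb_{\tau_j})\,d\nu<\infty .
\]
So the integrand is finite almost everywhere on $\Omega$, and there only finitely many $j$ have $q_jb_{\tau_j}<1$. Since $b_{[k+1]}\ge\sqrt2\,b_{[k]}$, it follows that
\begin{equation}\label{double}
\sum_j\ \sum_{k:n_k\ge\tau_j}\exp(-q_jb_{[k]})<\infty\qquad\text{almost everywhere on }\Omega .
\end{equation}

Now fix $k$. If $h_0^2X_{n_k}<Jb_{[k]}$, then $b_{[k]}^2/X_{n_k}\ge h_0^2b_{[k]}/J$. Otherwise, let $j$ be the largest index with $h_j^2X_{n_k}\ge Jb_{[k]}$. Then $\tau_j\le n_k$ and $b_{[k]}^2/X_{n_k}\ge\lambda^2h_j^2b_{[k]}/J$. So \eqref{double} gives $\sum_k\exp(-Cb_{[k]}^2/X_{n_k})<\infty$, with $C=\kappa LJ/(2\lambda^2)$.

On $\Omega$, the identity $\xi_{t+1}=x_{t+1}-D(\theta)x_t-B(u_t-G(\theta)x_t)$ gives $E_k\le C(X_{n_{k+2}}+b_{[k+2]})$. Also $b_{[k+2]}\le4b_{[k]}$. So, for a larger constant $C$ and some $\theta$, the series $\sum_k\exp(-Cb_{[k]}^2/E_k)$ converges with positive probability. Its terms are independent and lie in $[0,1]$. By the three series theorem their means are summable, and by Lemma \ref{criterion}, $b$ is an envelope. This contradiction proves (i).

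In the remaining two parts we may assume, by (i), that $b$ is an envelope. So Lemma \ref{regret} applies.

\emph{Part (ii).} Since \eqref{jump} fails and the sphere is compact, there is a unit vector $w$ such that
\[
p_t=\PP\big(\|\xi_1\|>2Jb_t^{3/4},\ \xi_1/\|\xi_1\|\in\mathcal W\big)
\]
has a divergent sum for $J=1/2$ and every neighborhood $\mathcal W$ of $w$. By Lemma \ref{rates}(a), the sum diverges for every $J>0$. Also $\PP(\|y_{t-1}\|>\sqrt{b_t})\to0$, because $\E\|y_t\|$ is bounded. Hence
\[
\sum_{t\le n}p_t\ind\{\|y_{t-1}\|\le\sqrt{b_t}\}\Big/\sum_{t\le n}p_t\ \to\ 1
\]
in probability, so the numerator diverges almost surely. By the conditional Borel--Cantelli lemma, for each $J$ and $\mathcal W$ there are almost surely infinitely many $t$ with
\begin{equation}\label{shocks}
\|\xi_t\|>2Jb_t^{3/4},\qquad \xi_t/\|\xi_t\|\in\mathcal W,\qquad \|y_{t-1}\|\le\sqrt{b_t}.
\end{equation}

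Let $W_t(\theta)=u_t'Q_uu_t-x_t'G(\theta)'Q_uG(\theta)x_t$. At the true parameter, with $\Gamma=Q_x+G'Q_uG$,
\[
\Reg_{t+1}-\Reg_t=W_t+2\xi_t'\Gamma e_t+2y_{t-1}'D'\Gamma e_t+e_t'\Gamma e_t .
\]
If $|\Reg_n|=O(b_n)$, then Lemma \ref{regret} gives $V_n=O(b_n)$ and $\xi_t'\Gamma e_t=O(b_t)$, and \eqref{ebound} gives $\|e_t\|^2=O(b_t)$. So if (ii) fails, there are $\Theta$ and $L$ such that
\[
\Omega=\big\{\theta\in\Theta,\ V_t(\theta)\le Lb_t,\ |W_t(\theta)|\le L\big(b_t+\sqrt{b_t}\,\|x_{t-1}\|\big)\text{ for all }t\ge1\big\}
\]
has positive measure. Let $\Omega_n$ impose only the conditions that involve times before $n$.

By Lemma \ref{riccati}, we can choose $\Theta$ so that $G(\theta)w\ne0$ on it. Then $\|G(\theta)x\|\ge c\|x\|$ for all $\theta\in\Theta$ and all $x$ in an open cone $\mathcal C$ around $w$. The derivative of $W_t(T_{i,h}\theta)$ at $h=0$ is
\[
2\big(P(\theta)D(\theta)x_t\big)'\Delta_i\,M(\theta)^{-1}Q_uG(\theta)x_t .
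\]
So there are constants $0<c_2\le C_2$ such that, for $x_t\in\mathcal C$ and $0<h\le h_0$, some $i$ satisfies, for both signs,
\begin{equation}\label{Wshift}
c_2h\|x_t\|^2\le|W_t(T_{i,\pm h}\theta)-W_t(\theta)|\le C_2h\|x_t\|^2 .
\end{equation}

On $\Omega$ we have $\|e_t\|\le C_3\sqrt{b_t}$, with $C_3$ depending only on $\Theta$ and $L$. Let $\tau$ be the first $t\ge1$ with
\[
\|x_t\|\ge Jb_t^{3/4},\qquad x_t\in\mathcal C,\qquad \|x_{t-1}\|\le(1+C_3)\sqrt{b_t}.
\]
This time does not depend on $\theta$. At the times \eqref{shocks}, we have $x_t-\xi_t=Dy_{t-1}+e_t=O(\sqrt{b_t})$. Taking $\mathcal W$ small, we see that $\tau<\infty$ almost everywhere on $\Omega$, for every $J$.

Fix an integer $m$. Put $\lambda=c_2/(8C_2)$ and $h_{j,t}=h_0\lambda^jb_t^{-1/2}$ for $1\le j\le m$. Choose $J$ so large that $L(2+C_3)\le\frac12c_2h_0\lambda^mJ^2$. Then $|W_t(\theta)|\le\frac12c_2h_{j,t}\|x_t\|^2$ on $\Omega_{t+1}\cap\{\tau=t\}$. By \eqref{Wshift}, Lemma \ref{transport} applies with $n=t+1$ and $h=h_{j,t}$ to this set and to
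\[
\mathcal B_{j,t}=\big\{\tau=t,\ \tfrac12c_2h_{j,t}\le|W_t(\theta)|/\|x_t\|^2\le2C_2h_{j,t}\big\}.
\]
The sets $\mathcal B_{j,t}$ are pairwise disjoint, and $h_{j,t}^2b_{t+1}\le2h_0^2$. Summing over $j$ and $t$, the total mass of $\nu$ is at least $m(4pr)^{-1}e^{-\kappa Lh_0^2}\nu(\Omega)$. Since $m$ is arbitrary, this is a contradiction.

\emph{Part (iii).} Let $\varrho_n=(\log\log n/b_n)^{1/2}$. If the claim fails, then for some $\Theta$ and $L$, the set on which $\theta\in\Theta$, $V_n(\theta)\le Lb_n$ for all $n$, and $\|\est_n-\theta\|=o(\varrho_n)$ has positive measure. Put $\epsilon=(16\kappa L)^{-1/2}$. For some $N$, a subset $\Omega$ of positive measure also has $\|\est_n-\theta\|\le\epsilon\varrho_n$ for all $n\ge N$.

On $\Theta$ we have $|h|\le\|T_{i,h}\theta-\theta\|\le C_4|h|$. Let $t_j=m^j$, where the integer $m$ is so large that $4C_4\varrho_{t_{j+1}}\le\varrho_{t_j}$ for all $j\ge1$. Choose $j_0$ with $t_{j_0}\ge N$ and $4\epsilon\varrho_{t_{j_0}}\le h_0$. For $j\ge j_0$, the sets
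\[
\mathcal B_j=\big\{\|\est_{t_j}-\theta\|\ge3\epsilon\varrho_{t_j},\ \ \|\est_{t_l}-\theta\|\le2\epsilon\varrho_{t_l}\text{ for }j_0\le l<j\big\}
\]
are pairwise disjoint. Apply Lemma \ref{transport} with $n=t_j+1$ and $h=4\epsilon\varrho_{t_j}$, where $\mathcal A$ imposes $\theta\in\Theta$ and the above bounds on $V$ and $\est$ that involve times before $n$. It gives
\[
\nu(\mathcal B_j)\ge(4pr)^{-1}e^{-\log\log t_j}\nu(\Omega)=\frac{\nu(\Omega)}{4pr\,j\log m}.
\]
The sum over $j$ diverges, which is a contradiction.\qed

\end{document}
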